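# Rescaled posterior draws and the marginal likelihood: a dominated Bernstein–von Mises theorem and consistency thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yu (2023) use a Bernstein–von Mises (BvM) theorem for power posteriors to run thermodynamic integration (TI) and steppingstone sampling (SS) on rescaled copies of one posterior sample. They study the consistency of TI at a fixed sample size $n$ and leave SS open. For regular models on $\mathbb R^q$, with $q$ fixed and a locally Lipschitz prior, we strengthen their BvM theorem to a pointwise density bound of order $(nb)^{-1/2}$, with one integrable envelope for all powers $b\in[1/n,1]$. If the likelihood and prior are also log-concave, the importance weights tend to one in $L^\alpha$ for $b>(1-1/\alpha)^2$, and this threshold cannot be lowered. The weights can therefore have infinite variance, but both estimators remain consistent at fixed $n$ under continuity and tail conditions. We then let $n$ grow in regular models, with grid $(s/S)^c$ and with $J,J_0\to\infty$ independent posterior and prior draws. SS is consistent if and only if $J\gg\ln^2\min(n,S^c)$ and $J_0\gg(n/S^c)^{q/2}$. Under a prior moment condition, TI is consistent if and only if $J\gg\ln^2n$ and its quadrature error vanishes, which happens when $S\gg n^{1/c}$ and fails when $S\ll n^{1/c}$. Sufficiency extends to uniformly variance-bounding Markov chains.

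*JEL classification:* C11, C15

*Keywords:* Bayes factor; Bernstein–von Mises theorem; Importance sampling; Marginal likelihood; Power posteriors

## 1. Introduction

Bayesian model comparison rests on marginal likelihoods, and these usually have to be simulated. Two standard methods are the TI algorithm of Friel and Pettitt (2008) and the SS algorithm of Xie et al. (2011). Both raise the likelihood to a power $b$ and sample the resulting power posterior at many values of $b$. Li, Wang and Yu (2023), henceforth LWY, show how to avoid this repeated sampling. Their Theorem 4.1 implies that, for fixed $b$, the power posterior is asymptotically the posterior stretched by $b^{-1/2}$. One posterior sample can thus be stretched and reweighted at every grid point. Their Theorem 4.3 asserts that the resulting TI estimator is consistent.

This theory leaves three gaps. First, the BvM theorem treats one power at a time and only in total variation. It controls neither the moments of the weights nor the accumulation of errors across the grid. Second, consistency is studied with $n$ fixed, although the method is motivated by large $n$. Nothing is known about how the simulation effort must grow with the data. Third, consistency of the modified SS estimator is left open (their Remark 4.7).

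We address all three. For regular models of fixed dimension, Theorem 4.1 gives a BvM bound on densities with a common envelope for all powers. For log-concave models, Theorem 4.2 finds the range of powers on which the BvM theorem extends to moments of the weights; for the variance it is $b>1/4$. Theorem 4.3 proves almost sure consistency of both estimators at fixed $n$, without differentiability or a finite variance of the weights. Our main results are Theorems 4.4 and 4.5, which let $n$ vary in regular models. They show that the Monte Carlo error committed at $b=1$ is multiplied by up to $\ln n$, and they give conditions for consistency that are necessary and sufficient for independent draws.

BvM theorems covering a fixed power are also given by Miller (2021) and Avella Medina et al. (2022). Ray et al. (2026) allow powers with $1/n\ll b\ll1$, prove convergence of moments, and show that $nb\to\infty$ is needed. Oliveira et al. (2026) obtain uniformity in the discount factor of a power prior. These results are in integrated norms. Our pointwise bound comes from the classical Laplace argument; see Johnson (1970) for expansions and Kasprzak et al. (2022) for finite-sample bounds at $b=1$. Its envelope is what lets us handle draws shared by all grid points.

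On the computational side, Calderhead and Girolami (2009) and Friel et al. (2014) study the quadrature error of TI. Patel et al. (2026) obtain limit theorems for annealing estimators with a fixed target and Markov moves at every power. Affine maps of posterior draws are also used by Paananen et al. (2021). Chatterjee and Diaconis (2018) stress that the variance of the weights is not what decides whether importance sampling succeeds. To our knowledge, neither the threshold of Theorem 4.2 nor a large-$n$ analysis of the LWY estimators has appeared before.

Section 2 reviews the algorithms, and Section 3 adds a grid-free variant. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs not given in the text are in the appendix.

We condition on the data, so probabilities refer to the simulation. An estimator $\widehat m$ of $m$ is *consistent* if $\ln\widehat m-\ln m\to0$ in probability. The Euclidean norm is $|\cdot|$. The positive constants $C$ and $c_0$ may change from line to line, but do not depend on $n,b,S,J,J_0$ unless $n$ is declared fixed.

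## 2. Review of estimation from rescaled posterior draws

### 2.1. TI and SS

Let $L(\theta)=\ln p(\mathbf y|\theta)$ be the log-likelihood of $n\ge2$ observations and let $\pi$ be a proper prior density. We take $\theta\in\mathbb R^q$, as after the reparameterization that LWY recommend. Put
$$\gamma_b=e^{bL}\pi,\qquad m(b)=\int\gamma_b,\qquad p(\theta|\mathbf y,b)=\gamma_b(\theta)/m(b).$$
The target is $m=m(1)$. Write $E_b$ for expectation under the power posterior $p(\theta|\mathbf y,b)$, and $\mathcal U(b)=E_bL$. Fix $c\ge1$ and let $b_s=(s/S)^c$ for $s=0,\dots,S$. The two algorithms rest on
$$\ln m=\int_0^1\mathcal U(b)\,db=\sum_{s=0}^{S-1}\ln E_{b_s}e^{(b_{s+1}-b_s)L}.$$

### 2.2. The TI-LWY and SS-LWY algorithms

Take posterior draws $\theta_1,\dots,\theta_J$ with average $\bar\theta_J$, and prior draws $\theta_{0,1},\dots,\theta_{0,J_0}$. Define
$$\theta_j^b=\bar\theta_J+\frac{\theta_j-\bar\theta_J}{\sqrt b},\qquad w_j^b=\frac{b^{-q/2}\gamma_b(\theta_j^b)}{\gamma_1(\theta_j)}.\tag{1}$$
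For $b>1/n$, let $\widehat E_b$ be the average over the $\theta_j^b$ with normalized weights proportional to $w_j^b$. For $b\le1/n$, let it be the average over the prior draws with normalized weights proportional to $e^{bL}$. With $\widehat{\mathcal U}(b)=\widehat E_bL$ and trapezoidal weights $\omega_0,\dots,\omega_S$, the TI-LWY and SS-LWY estimators are
$$\ln\widehat m_{TI}=\sum_{s=0}^S\omega_s\,\widehat{\mathcal U}(b_s),\qquad \ln\widehat m_{SS}=\sum_{s=0}^{S-1}\ln\widehat E_{b_s}e^{(b_{s+1}-b_s)L}.\tag{2}$$
We write $p_A(\theta|\mathbf y,b)$ for the density of $\bar\theta+(\theta-\bar\theta)/\sqrt b$, where $\theta$ follows the posterior and $\bar\theta$ is the exact posterior mean.

### 2.3. Discussion of the existing theory

LWY's consistency theorem assumes a compact parameter space (their Condition 1) that is preserved by the stretching (their Condition 9). These cannot hold in the same parameterization, because the stretching sends every point other than $\bar\theta$ to infinity as $b\to0$. Their proof also centres at $\bar\theta$ instead of $\bar\theta_J$. Finally, it uses finite second moments of the weights (their Lemma A.3), which fail in their own regression example (Section 5.2). We therefore use none of their results, and analyse (2) exactly as it is implemented.

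## 3. A grid-free estimator

Normalizing the weights discards their average. With a fixed centre in place of $\bar\theta_J$, a change of variables gives $Ew_j^b=m(b)/m$. At $b=1/n$, the prior sample can estimate $m(b)$ directly. This suggests
$$\ln\widehat m_{GF}=\ln\Big(\frac1{J_0}\sum_{j=1}^{J_0}e^{L(\theta_{0,j})/n}\Big)-\ln\Big(\frac1J\sum_{j=1}^Jw_j^{1/n}\Big),\tag{3}$$
which needs $J_0+2J$ likelihood evaluations.

**Remark 3.1.** Estimator (3) is a reciprocal importance sampler in the sense of Gelfand and Dey (1994). We claim no advantage over others of this kind, such as that of Metodiev et al. (2023). It serves to show that the thresholds found below are not caused by the stretching itself.

## 4. Asymptotic properties

Consider one data set for each $n$ in some set of sample sizes. Let $\widehat\theta$ maximize $L$, and put
$$K(\theta)=K_n(\theta)=\frac{L(\widehat\theta)-L(\theta)}{n},\qquad \rho(z)=\prod_{i=1}^q(1+|z_i|)^{-1-\varepsilon}.$$
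The prior, the dimension $q$, and the constants $\varepsilon>0$ and $M\ge1$ do not depend on $n$. The function $K$ is assumed finite.

### 4.1. BvM theorems for power posteriors

**Condition 1.** The prior density is positive and locally Lipschitz, and $\pi\le M\rho$.

**Condition 2.** $|\widehat\theta|\le M$. There is a symmetric matrix $H=H_n$ with eigenvalues in $[1/M,M]$ such that $|K(\widehat\theta+v)-v'Hv/2|\le M|v|^3$ for $|v|\le1$.

**Condition 3.** For every $\delta>0$, $\inf_n\inf_{|v|>\delta}K_n(\widehat\theta+v)>0$.

**Condition 4.** $\int|\theta|e^{-nK/2}\pi\le M$.

**Remark 4.1.** Conditions 2 and 3 are the usual requirements for a Laplace approximation. They involve only $L$, so the data may be dependent and the model misspecified. Condition 1 admits normal, Student $t$ and log-gamma priors. Condition 4 holds, with a suitable $M$, whenever the prior has a mean.

Write $t=nb$. Let $p_t$ be the density of $z=\sqrt t(\theta-\widehat\theta)$ under the power posterior, and let $\varphi$ be the $N(0,H^{-1})$ density. Put $k_t(z)=tK(\widehat\theta+z/\sqrt t)$ and $k_\infty(z)=z'Hz/2$.

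**Theorem 4.1.** *Suppose Conditions 1–3 hold. Let $\psi\in C^1[0,\infty)$ satisfy $|\psi(k)|+|\psi'(k)|\le Be^{k/2}$. Then, for all $n$, $b\in[1/n,1]$ and $z\in\mathbb R^q$,*
$$\big|\psi(k_t(z))\,p_t(z)-\psi(k_\infty(z))\,\varphi(z)\big|\le CB\,t^{-1/2}\rho(z).\tag{4}$$
*In particular,*
$$\int\sup_{1/n\le b\le1}\sqrt{nb}\,\big|p_{nb}(z)-\varphi(z)\big|\,dz\le C.\tag{5}$$
*If Condition 4 also holds, the total variation distance between $p(\theta|\mathbf y,b)$ and $p_A(\theta|\mathbf y,b)$ is at most $C(nb)^{-1/2}$.*

**Remark 4.2.** Dropping the supremum in (5) and fixing $b$ gives the conclusion of LWY's Theorem 4.1, with a rate, whenever Conditions 1–3 hold with probability tending to one under repeated sampling. LWY assume only a continuous prior for that theorem. In that case our proof gives (4) with $t^{-1/2}$ replaced by a function tending to zero.

Total variation says nothing about moments of the weights. The next theorem does.

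**Theorem 4.2.** *Let $\alpha>1$.*

*(i) Suppose Conditions 1–3 hold, and $L$ and $\ln\pi$ are concave. Fix $b_-\in((1-1/\alpha)^2,1]$. For all sufficiently large $n$ and all $b\in[b_-,1]$,*
$$\int\Big|\frac{p(\theta|\mathbf y,b)}{p_A(\theta|\mathbf y,b)}-1\Big|^\alpha p_A(\theta|\mathbf y,b)\,d\theta\le Cn^{-\alpha/2}.\tag{6}$$

*(ii) There is a model satisfying these hypotheses in which, for every fixed $b\in(0,(1-1/\alpha)^2)$, the integral in (6) is infinite for all sufficiently large $n$.*

### 4.2. Consistency at a fixed sample size

The following theorem does not use Conditions 1–4.

**Theorem 4.3.** *Fix $n$ and $\mathbf y$. Suppose that $L$ is finite, continuous and bounded above, that $\pi$ is positive and continuous with $\pi\le M\rho$, and that the posterior has a mean. Let the posterior draws and the prior draws each form a stationary ergodic sequence. Then, almost surely as $J,J_0\to\infty$,*
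$$\sup_{S\ge1}|\ln\widehat m_{SS}-\ln m|\to0,\qquad \ln\widehat m_{GF}\to\ln m.$$
*If also $\int|L|\pi<\infty$, then almost surely and uniformly in $S$,*
$$|\ln\widehat m_{TI}-\ln m|\le\frac{c\,[\mathcal U(1)-\mathcal U(0)]}{2S}+o(1).$$

This gives the conclusion of LWY's Theorem 4.3 and settles their question about SS. The likelihood may be nonsmooth, multimodal or unidentified.

### 4.3. Consistency as the sample size grows

**Condition 5.** The functions $K_n$ are equicontinuous and uniformly bounded on each compact set.

**Condition 6.** Each $\theta_j$ has the posterior distribution, and $\operatorname{Var}\sum_{j\le J}g(\theta_j)\le MJ\operatorname{Var}g(\theta_1)$ for every square-integrable $g$. The prior draws are iid and independent of the posterior draws.

**Condition 7** (for TI only). $\int K^2\pi\le M$.

Condition 6 is the variance-bounding property of Roberts and Rosenthal (2008), required uniformly in $n$. It holds for iid draws, and for stationary reversible chains whose spectral gaps are bounded away from zero.

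Consider any sequence of values $(n,S,J,J_0)$ with $J,J_0\to\infty$. The integers $n$ and $S$ may vary arbitrarily along it. Let $b_*$ be the first grid point above $1/n$, and define
$$\tau=\frac n{S^c},\qquad\Lambda=\ln\min(n,S^c),\qquad\Delta=\ln m-\sum_{s=0}^S\omega_s\,\mathcal U(b_s),$$
$$\xi=\frac1J\sum_{j=1}^JL(\theta_j)-\mathcal U(1),\qquad\zeta=\ln\frac{J_0^{-1}\sum_je^{b_*L(\theta_{0,j})}}{m(b_*)}.$$
Here $\Delta$ is the quadrature error, $\xi$ is the Monte Carlo error at $b=1$, and $\zeta$ is the error of the prior sample.

**Theorem 4.4.** *Under Conditions 1–6, $\xi=O_p(J^{-1/2})$ and*
$$\ln\widehat m_{SS}-\ln m=\zeta+\Lambda\xi+O_p(\Lambda/J)+o_p(1).\tag{7}$$
*If Condition 7 also holds, then*
$$\ln\widehat m_{TI}-\ln m=-\Delta+\Lambda\xi+O_p\big(\Lambda/J+\tau/\sqrt{J_0}\big)+o_p(1).\tag{8}$$
*In that case $|\Delta|\le C\tau^{1/c}$ when $\tau\le1$, and $\Delta\ge c_0\tau$ when $\tau$ is sufficiently large.*

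**Theorem 4.5.** *Suppose Conditions 1–6 hold, and Condition 7 for the statements about TI.*

*(i) $\widehat m_{SS}$ is consistent if $\Lambda^2/J\to0$ and $\tau^{q/2}/J_0\to0$.*

*(ii) $\widehat m_{TI}$ is consistent if $(\ln n)^2/J\to0$ and $\Delta\to0$.*

*(iii) For iid posterior draws, the conditions in (i) and in (ii) are also necessary.*

*(iv) For iid posterior draws, if $\tau\to0$ and $J/(\ln n)^2\to\ell\in(0,\infty)$, then $\ln\widehat m_{SS}-\ln m$ and $\ln\widehat m_{TI}-\ln m$ both converge in distribution to $N(0,q/(2\ell))$.*

*(v) $\widehat m_{GF}$ is consistent with no restriction linking $n$, $J$ and $J_0$.*

**Remark 4.3.** The factor $\Lambda$ is the price of reusing one sample. The same error $\xi$ reappears at almost every power, scaled by $1/b$, and $\int_{1/n}^1db/b=\ln n$. Refining the grid cannot average it away.

**Remark 4.4.** By Theorem 4.4, $\Delta\to0$ if $S/n^{1/c}\to\infty$, and $\Delta\to\infty$ if $S/n^{1/c}\to0$. Section 5.1 gives a model in which $\Delta\to0$ only if $S/n^{1/c}\to\infty$. Hence, for iid draws, TI-LWY is consistent in every model satisfying the conditions if and only if $S/n^{1/c}\to\infty$ and $J/(\ln n)^2\to\infty$.

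## 5. Examples

### 5.1. A normal location model

Let $y_i\sim N(\theta,1)$ with a $N(0,1)$ prior, and let the sample mean $\bar y$ stay bounded. Conditions 1–5 and 7 hold.

The density $p_t$ is normal with mean $-\bar y\sqrt t/(1+t)$ and variance $t/(1+t)$. So the rate in Theorem 4.1 is attained when $\bar y=1$.

The mean of $K$ under the power posterior is
$$u(t)=\frac1{2(1+t)}+\frac{\bar y^2}{2(1+t)^2}.$$
This function is convex, so every grid interval contributes a nonnegative amount to $\Delta$. The first interval alone gives
$$\Delta\ge\frac12\int_0^\tau t(\tau-t)(1+t)^{-3}\,dt.$$
Thus $\Delta\to0$ forces $\tau\to0$.

### 5.2. Unknown precision and linear regression

Let $y_i\sim N(0,e^{-\theta})$, and give $e^\theta$ a gamma prior with shape $a$. Suppose $n^{-1}\sum y_i^2$ stays bounded away from zero and infinity. Then $K(\widehat\theta+v)=(e^v-1-v)/2$, and the hypotheses of Theorem 4.2(i) hold.

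Under the power posterior, $e^\theta$ is gamma with shape $a+nb/2$. As $\theta\to-\infty$, therefore,
$$p(\theta|\mathbf y,b)\asymp e^{(a+nb/2)\theta},\qquad p_A(\theta|\mathbf y,b)\asymp e^{\sqrt b\,(a+n/2)\theta}.$$
The integral in (6) is infinite whenever
$$\alpha(a+nb/2)\le(\alpha-1)\sqrt b\,(a+n/2).\tag{9}$$
If $\sqrt b<1-1/\alpha$, this holds for all large $n$, which proves Theorem 4.2(ii).

In LWY's Gaussian regression for house prices, the precision has a gamma power posterior of the same shape, with $n=546$ and $a=2.5$. The stretching acts coordinate by coordinate, and by Jensen's inequality marginalization cannot increase (6). So (9) applies. With $\alpha=2$, it shows that the weight $p(\theta|\mathbf y,b)/p_A(\theta|\mathbf y,b)$ has infinite variance for every $b\in[1/546,\,0.235]$.

LWY's Table 1 also agrees with Remark 4.3. For $c=3$ and $S=20,40,100$, the reported Monte Carlo standard errors of TI-LWY are $0.17$, $0.22$ and $0.17$, with no decline in $S$.

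### 5.3. The remainder can vanish very slowly

The term $o_p(1)$ in (7) cannot be replaced by any negative power of the number of draws.

**Proposition 5.1.** *Let $S=J=J_0=n$, with iid draws. There are two sequences of models satisfying Conditions 1–7 such that, for each large $n$, at least one of the two has*
$$P\big(|\ln\widehat m_{SS}-\ln m|\ge c_0/\ln n\big)\ge1/3.$$

In this setting, all the other terms in (7) are $O_p(n^{-1/2}\ln n)$.

## 6. Concluding remarks

In regular models of fixed dimension, a BvM bound with a common envelope gives a complete description of when the LWY estimators are consistent under independent sampling. On a fine grid, the posterior sample must be much larger than $(\ln n)^2$. The region near $b=0$ must be resolved by a grid of order at least $n^{1/c}$ for TI, and by the grid or the prior sample for SS. Infinite variance of the weights does not destroy consistency, but convergence can be slow.

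We have proved necessity only for independent draws. The large-$n$ results do not cover singular models or a growing number of parameters.

## Appendix A

Write $\widehat L=L(\widehat\theta)$, $Z(t)=\int e^{-tK}\pi$ and $u(t)=E_bK$. Then $m(b)=e^{b\widehat L}Z(t)$ and $\mathcal U(b)=\widehat L-nu(t)$. The function $u$ is nonincreasing, because $-u'$ is a variance. With $a_t=t^{q/2}Z(t)$,
$$p_t(z)=\frac{e^{-k_t(z)}\pi(\widehat\theta+z/\sqrt t)}{a_t},\qquad\varphi(z)=\frac{e^{-k_\infty(z)}\pi(\widehat\theta)}{a_\infty},$$
where the second identity defines $a_\infty$. We use two properties of $\rho$. For $|h|\le R$, $\rho(z+h)\le C_R\,\rho(z)$. For $t\ge1$, $\rho(z/\sqrt t)\le t^{q(1+\varepsilon)/2}\rho(z)$.

### A.1. Proof of Theorem 4.1

Take $B=1$ and $\chi(k)=\psi(k)e^{-k}$, so that $|\chi|$ and $|\chi'|$ are at most $e^{-k/2}$. Put $\delta=1/(4M^2)$, and let $\kappa>0$ be the corresponding infimum in Condition 3. We bound
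$$d_t(z)=\big|\chi(k_t(z))\,\pi(\widehat\theta+z/\sqrt t)-\chi(k_\infty(z))\,\pi(\widehat\theta)\big|.$$

Let $|z|\le\delta\sqrt t$. By Condition 2, both $k_t$ and $k_\infty$ are at least $|z|^2/(4M)$, and they differ by at most $M|z|^3/\sqrt t$. The mean value theorem and the Lipschitz property of $\pi$ give
$$d_t(z)\le Ct^{-1/2}(|z|+|z|^3)e^{-|z|^2/(8M)}\le Ct^{-1/2}e^{-|z|^2/(16M)}.\tag{A.1}$$

Let $|z|>\delta\sqrt t$. Then $k_t\ge\kappa t$ and $1\le|z|/(\delta\sqrt t)$, so
$$d_t(z)\le Ce^{-\kappa t/2}\,t^{q(1+\varepsilon)/2}\rho(z)+Ct^{-1/2}|z|e^{-|z|^2/(4M)}.$$

In both regions $d_t\le Ct^{-1/2}\rho$. Integrating with $\psi=1$ gives $|a_t-a_\infty|\le Ct^{-1/2}$. Conditions 1 and 2 give $c_0\le a_\infty\le C$. Integrating over $|z|\le\delta$ alone gives $a_t\ge c_0$. Dividing by the normalizing constants yields (4), and (5) follows.

Now assume Condition 4, and let $\mu=\int zp_n$. On the ball $|z|\le\delta\sqrt n$, (A.1) gives $|p_n-\varphi|\le Cn^{-1/2}e^{-|z|^2/(16M)}$. Outside it,
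$$\int_{|z|>\delta\sqrt n}|z|\,p_n\le Cn^{(q+1)/2}e^{-\kappa n/2}\int|\theta-\widehat\theta|\,e^{-nK/2}\pi\le Cn^{-1/2}.$$
Since $\varphi$ is symmetric, the truncated variable $z\mathbf 1\{|z|\le\delta\sqrt n\}$ has mean $O(n^{-1/2})$ under $p_n$. It also has bounded variance. Let $z_j=\sqrt n(\theta_j-\widehat\theta)$, with average $\bar z$. We conclude that
$$|\mu|\le Cn^{-1/2},\qquad\text{and, under Condition 6,}\qquad E|\bar z|\le C(J^{-1/2}+n^{-1/2}).\tag{A.2}$$

In the coordinate $\sqrt t(\theta-\widehat\theta)$, the density $p_A$ becomes $p_n(\cdot+h)$ with $h=(1-\sqrt b)\mu$. The last claim follows from (5) and $\int|\varphi(\cdot+h)-\varphi|\le C|h|$. ∎

### A.2. Proof of Theorem 4.2

Part (ii) was proved in Section 5.2. For part (i), a log-concave prior has a mean, so the first bound in (A.2) holds. Put $\beta=\sqrt b$, $h=(1-\beta)\mu$ and $w(z)=p_t(z-h)/p_n(z)$. The integral in (6) equals $\int|w-1|^\alpha p_n$.

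On $|z|\le n^{1/6}$, and for large $n$, Conditions 1 and 2 and the bounds on $h$ and $a_t$ give $|\ln w|\le C(1+|z|^3)n^{-1/2}\le C$. Hence $|w-1|\le C(1+|z|^3)n^{-1/2}$. Also $p_n\le Ce^{-|z|^2/(4M)}$ there. This region contributes $O(n^{-\alpha/2})$.

For the other region, put $\theta=\widehat\theta+z/\sqrt n$ and $\theta'=\widehat\theta+(z-h)/\sqrt t$. Then $\theta=\beta\theta'+(1-\beta)\bar\theta$. Convexity of $K$ gives
$$k_n(z)\le k_t(z-h)/\beta+k_n(\mu)\le k_t(z-h)/\beta+C.$$
Log-concavity and boundedness of $\pi$ give $\pi(\theta)\ge\pi(\theta')^\beta\pi(\bar\theta)^{1-\beta}\ge c_0\pi(\theta')$. Therefore
$$w^\alpha p_n\le Ce^{-\alpha'k_t(z-h)}\pi(\theta'),\qquad\alpha'=\alpha-\frac{\alpha-1}{\sqrt{b_-}}>0.$$
For $|z|>n^{1/6}$ and large $n$, we have $k_t(z-h)\ge\min\{|z-h|^2/(4M),\kappa t\}\ge c_0n^{1/3}$. Also $\int\pi(\theta')\,dz=t^{q/2}$. So the integral of $w^\alpha p_n$ over this region is at most $Cn^{q/2}e^{-c_0n^{1/3}}$. The same bound holds for the integral of $p_n$. Since $|w-1|^\alpha\le w^\alpha+1$, (6) follows. ∎

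### A.3. Error decompositions and two lemmas

This subsection also covers the setting of Theorem 4.3. There we set $\widehat\theta=0$, $\widehat L=\sup L$ and $K=(\widehat L-L)/n$, and constants may depend on $n$.

For a function $g$ on $\mathbb R^q$, define
$$Ag=\frac1J\sum_{j=1}^J\frac{g(z_j)}{p_n(z_j)},\qquad\text{so that}\qquad E\,Ag=\int g.$$
With $h_t=(1-\sqrt{t/n})\,\bar z$, definition (1) becomes
$$\theta_j^b=\widehat\theta+\frac{z_j-h_t}{\sqrt t},\qquad w_j^b=\frac{m(b)}m\,\frac{p_t(z_j-h_t)}{p_n(z_j)}.$$
For $0<x\le2^c$ let $\psi_x(k)=(1-e^{-xk})/x$, and let $\psi_0(k)=k$. For $t\in[1,n]$ and $x\in[0,2^c]$, define
$$D(t)=A\big[p_t(\cdot-h_t)\big],\qquad F(t,x)=A\big[(\psi_x(k_t)p_t)(\cdot-h_t)\big],$$
$$\nu(t,x)=\int\psi_x(k_t)p_t,\qquad e(t,x)=\frac{F(t,x)}{D(t)}-\nu(t,x),\qquad e^*=\sup_{t,x}|e(t,x)|.$$
Note that $D(n)=1$ and $e(n,0)=-\xi$. Also $\nu(t,x)\le\nu(t,0)=tu(t)\le C$. This follows from (4), or from $tu(t)\le nu(1)$ when $n$ is fixed.

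Let $t_s=nb_s=\tau s^c$, let $s_*$ be the index of $b_*$, and put $t_*=nb_*$. For $s\ge1$, let $x_s=b_{s+1}/b_s-1$. Finally, let $\widehat Z(t)=J_0^{-1}\sum_je^{-tK(\theta_{0,j})}$ and $\widehat u=-\widehat Z'/\widehat Z$. The SS factors with $s<s_*$ telescope, and $\zeta=\ln[\widehat Z(t_*)/Z(t_*)]$. Using $L=\widehat L-k_t/b$ and $e^{-xk}=1-x\psi_x(k)$, we obtain the exact identities
$$\ln\widehat m_{TI}-\ln m=-\Delta-\sum_{s<s_*}n\omega_s\big[\widehat u(t_s)-u(t_s)\big]-\sum_{s\ge s_*}\frac{\omega_s}{b_s}\,e(t_s,0),\tag{A.3}$$
$$\ln\widehat m_{SS}-\ln m=\zeta+\sum_{s_*\le s<S}\ln\Big(1-\frac{x_s\,e(t_s,x_s)}{1-x_s\nu(t_s,x_s)}\Big),\tag{A.4}$$
$$\ln\widehat m_{GF}-\ln m=\ln\big[\widehat Z(1)/Z(1)\big]-\ln D(1).\tag{A.5}$$
By Jensen's inequality, $1-x\nu(t,x)\ge e^{-x\nu(t,0)}\ge c_0$. So, once $e^*$ is small, the $s$th logarithm in (A.4) equals
$$-x_s\,e(t_s,x_s)+O(x_s^2e^*).\tag{A.6}$$

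We need some facts about the grid. First, $\max(1,\tau)\le t_*\le2^c\max(1,\tau)$, so $c\ln(S/s_*)=\ln(n/t_*)=\Lambda+O(1)$. Next, let $\lambda_s$ denote either $x_s$ or $\omega_s/b_s$. In both cases $\lambda_s=c/s+O(s^{-2})$, except that $\omega_S/b_S=O(1/S)$. Moreover, $t_s\ge s/s_*$ for $s\ge s_*$. Summing over the ranges $s\ge s_*$ in (A.3) and (A.4) gives
$$\sum\lambda_s=\Lambda+O(1),\qquad\sum\lambda_s^2\le C,\qquad\sum\lambda_st_s^{-1/4}\le C.\tag{A.7}$$
Finally, $\sum_{s<s_*}n\omega_s\le t_*$.

**Lemma A.1.** *As $J\to\infty$, both $e^*$ and $\sup_t|D(t)-1|$ tend to zero. The convergence is in probability under Conditions 1–6, and almost sure under the hypotheses of Theorem 4.3.*

*Proof.* By (A.2), $\bar z$ is bounded in probability. For fixed $n$ it converges almost surely. Fix $R$, and let $\mathcal G$ consist of all functions $p_t(\cdot-h)$ and $(\psi_x(k_t)p_t)(\cdot-h)$, over all $n,t,x$ and $|h|\le R$. Their integrals are $1$ and $\nu(t,x)$, whatever the value of $h$. It therefore suffices to show that $\sup_{g\in\mathcal G}|Ag-\int g|\to0$.

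The class $\mathcal G$ is dominated by $C\rho$ and is equicontinuous on compact sets. For fixed $n$, this follows from continuity, from $\pi\le M\rho$ and from $\psi_x(k)e^{-k}\le1$. Under Conditions 1–6, domination follows from (4). For any $T$, the members with $t\le T$ are equicontinuous by Conditions 1 and 5. By (4), those with $t>T$ lie uniformly within $CT^{-1/2}$ of a fixed uniformly Lipschitz family. Since $T$ is arbitrary, the whole class is equicontinuous.

Take a ball $Q$ and a number $\epsilon>0$. By the Arzelà–Ascoli theorem, there are finitely many bounded functions $g_i$, vanishing off $Q$, such that every $g\in\mathcal G$ satisfies
$$|g-g_i|\le d:=\epsilon\mathbf 1_Q+C\rho\mathbf 1_{Q^c}$$
for some $i$. Hence
$$\sup_{\mathcal G}\Big|Ag-\int g\Big|\le\max_i\Big|Ag_i-\int g_i\Big|+Ad+\int d.$$
The integral $\int d$ is made arbitrarily small by choosing first $Q$ and then $\epsilon$. For fixed $n$, the ergodic theorem completes the proof.

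Under Conditions 1–6, $k_n$ is bounded on $Q$ uniformly in $n$. This follows from Condition 2 for large $n$ and from Condition 5 for the remaining $n$. So $p_n$ is bounded below on $Q$, and each $g_i/p_n$ is bounded. Condition 6 makes the maximum $O_p(J^{-1/2})$, and Markov's inequality controls $Ad$. ∎

**Lemma A.2.** *Under Conditions 1–6, $\xi=O_p(J^{-1/2})$. There is also a random variable $V=O_p(1)$ such that, for all $t\in[1,n]$ and $x\in[0,2^c]$,*
$$|e(t,x)+\xi|\le V\big(t^{-1/2}+J^{-1}+xJ^{-1/2}\big).$$

*Proof.* Put $\eta=J^{-1/2}+n^{-1/4}$.

*Step 1.* We claim that if $|f(z)|\le C(1+|z|)^5$, then
$$E\Big|A(f\varphi)-\int f\varphi\Big|\le C\eta.\tag{A.8}$$
Split $f\varphi=f\min(\varphi,p_n)+f(\varphi-p_n)_+$. For the first part, the summands of $A$ have second moment at most $\int f^2\varphi\le C$. By Condition 6, this part contributes $CJ^{-1/2}$. By (4),
$$(\varphi-p_n)_+\le\min(\varphi,Cn^{-1/2})\le Cn^{-1/4}\varphi^{1/2}.$$
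So the second part contributes at most $2\int|f|(\varphi-p_n)_+\le Cn^{-1/4}$.

*Step 2.* Let $G_x=\psi_x(k_\infty)\varphi$. By (4) and Taylor's theorem, for $|h|\le R$,
$$\big|(\psi_x(k_t)p_t)(z-h)-G_x(z)+h'\nabla G_x(z)\big|\le C_R\,(t^{-1/2}+|h|^2)\,\rho(z).\tag{A.9}$$
The same bound holds with $\psi_x$ replaced by $1$ and $G_x$ by $\varphi$.

The components of $\nabla\varphi$, $\nabla G_x$ and $\partial_x\nabla G_x$ have the form $f\varphi$ of Step 1. They are odd, so they integrate to zero. Hence $A\nabla\varphi=O_p(\eta)$ and
$$\sup_x|A\nabla G_x|\le|A\nabla G_0|+\int_0^{2^c}|A\,\partial_x\nabla G_x|\,dx=O_p(\eta).$$
We also have $A\rho=O_p(1)$, $|h_t|\le|\bar z|=O_p(\eta)$ and $\eta^2\le2(J^{-1}+t^{-1/2})$. Apply $A$ to (A.9) with $h=h_t$. Uniformly in $t$ and $x$,
$$F(t,x)=AG_x+O_p(t^{-1/2}+J^{-1}),\qquad D(t)=A\varphi+O_p(t^{-1/2}+J^{-1}).$$
Subtract the same relations at $t=n$, where $D(n)=1$. By Lemma A.1, $1/D$ and $F$ are uniformly $O_p(1)$. By (4), $\nu(t,x)=\nu(n,x)+O(t^{-1/2})$. Therefore, uniformly,
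$$e(t,x)=e(n,x)+O_p(t^{-1/2}+J^{-1}).$$

*Step 3.* The quantity $e(n,x)$ is the centred average of the $\psi_x(k_n(z_j))$. We have $|\partial_x^i\psi_x(k)|\le k^{i+1}$, and by (4) each posterior moment of $k_n$ is bounded. Condition 6 gives $E|\partial_x^ie(n,x)|\le CJ^{-1/2}$ for $i=0,1,2$. Thus $\xi=O_p(J^{-1/2})$ and
$$\sup_x|\partial_xe(n,x)|\le|\partial_xe(n,0)|+\int_0^{2^c}|\partial_x^2e(n,x)|\,dx=O_p(J^{-1/2}).$$
So $e(n,x)=-\xi+xO_p(J^{-1/2})$ uniformly in $x$. ∎

### A.4. Proof of Theorem 4.3

By (A.6) and (A.7), the last sums in (A.3) and (A.4) are at most $C(1+\ln n)e^*$ in absolute value once $e^*$ is small, uniformly in $S$. By Lemma A.1, they tend to zero almost surely, as does $\ln D(1)$.

The functions $\widehat Z$ and $-\widehat Z'$ are monotone in $t$. By the ergodic theorem, they converge almost surely at every rational $t\in[0,n]$ to $Z$ and $-Z'$. For $-\widehat Z'$ we use $\int|L|\pi<\infty$. The limits are continuous, so the convergence is uniform on $[0,n]$. As $Z(n)>0$ and $t_*\le n$, all terms involving the prior draws vanish uniformly in $S$.

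Finally, $\mathcal U$ is nondecreasing and $b_{s+1}-b_s\le c/S$. Hence $|\Delta|\le c[\mathcal U(1)-\mathcal U(0)]/(2S)$. ∎

### A.5. Proof of Theorem 4.4

*Posterior terms.* We have $|e(t,x)+\xi|\le2e^*$. Combining this with Lemma A.2 and the inequality $\min(y,y')\le\sqrt{yy'}$ gives
$$|e(t,x)+\xi|\le(2e^*V)^{1/2}t^{-1/4}+V\big(J^{-1}+xJ^{-1/2}\big).$$
Multiply by $\lambda_s$ and sum, taking $x=0$ for TI and $x=x_s$ for SS. By (A.6), (A.7) and $e^*=o_p(1)$, the contribution of the posterior draws to each of (A.3) and (A.4) is
$$\Lambda\xi+O_p(\Lambda/J)+o_p(1).\tag{A.10}$$
This proves (7).

*Prior terms for TI.* For $t\le1$,
$$\widehat u(t)-u(t)=\frac{J_0^{-1}\sum_j\,[K(\theta_{0,j})-u(t)]\,e^{-tK(\theta_{0,j})}}{\widehat Z(t)}.$$
The numerator has mean zero and, by Condition 7, variance at most $C/J_0$. With probability tending to one, all the denominators are at least $\widehat Z(1)\ge Z(1)/2\ge c_0$. The first sum in (A.3) is thus $O_p(t_*/\sqrt{J_0})$. This proves (8).

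*Quadrature error.* We have $u(t)\le C/(1+t)$, by Condition 7 for $t\le1$ and by $tu(t)\le C$ for $t\ge1$. Conditions 1–3 give $u(0)\ge c_0$. Write $\Delta=\sum_s\Delta_s$, where
$$\Delta_s=(t_{s+1}-t_s)\,\frac{u(t_s)+u(t_{s+1})}2-\int_{t_s}^{t_{s+1}}u.$$
By monotonicity, $|\Delta_s|\le(t_{s+1}-t_s)[u(t_s)-u(t_{s+1})]/2$. For $s\ge1$ we have $t_{s+1}-t_s\le C\tau^{1/c}t_s^{1-1/c}$. Integration by parts gives
$$\sum_{s\ge1}|\Delta_s|\le C\tau^{1/c}\int_\tau^nt^{1-1/c}[-u'(t)]\,dt\le C\tau^{1/c}\Big[\frac{\tau^{1-1/c}}{1+\tau}+\Big(1-\frac1c\Big)\int_\tau^\infty\frac{t^{-1/c}}{1+t}\,dt\Big].$$
The right side is at most $C\min(\tau^{1/c},1)$. For the first interval, $|\Delta_0|\le\tau u(0)/2$ and $\Delta_0=\tau u(0)/2+O(\ln(2+\tau))$. Both claims about $\Delta$ follow. ∎

### A.6. Proof of Theorem 4.5

*Parts (i), (ii) and (v).* For $t\in[1,n]$, the ratio $\widehat Z(t)/Z(t)$ has mean one and variance at most
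$$\frac{Z(2t)}{J_0Z(t)^2}\le\frac1{J_0Z(t)}\le\frac{Ct^{q/2}}{J_0}.$$
Taking $t=t_*$ and using (7) proves (i). Taking $t=1$ and using (A.5) and Lemma A.1 proves (v). If $\Delta\to0$, then $\tau$ is bounded, and (8) proves (ii).

*Part (iv).* Suppose $n\to\infty$. By (4), the posterior variance of $k_n$ tends to $q/2$, the variance of $\chi_q^2/2$, and its third moment is bounded. For iid draws, Lyapunov's theorem gives
$$\sqrt J\,\xi\xrightarrow{d}N(0,q/2).\tag{A.11}$$
In (iv) we have $n\to\infty$, $\Lambda=\ln n$ eventually, $\Delta\to0$ and $\zeta=o_p(1)$. The claim follows from (7) and (8).

*Part (iii).* Put $\sigma=\Lambda/\sqrt J$, and suppose that $\sigma\ge\sigma_0>0$ along a subsequence. Then $n\to\infty$ along it. By (A.3) and (A.4), each error has the form $X+Y$, where $X$ depends only on the posterior draws and $Y$ is independent of $X$. By (A.10) and (A.11), $X/\sigma\xrightarrow{d}N(0,q/2)$, and the distribution functions converge uniformly. Conditioning on $Y$,
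$$\limsup P(|X+Y|\le\sigma_0)\le\limsup\,\sup_yP(|X/\sigma-y|\le1)<1.$$
So consistency of either estimator requires $\sigma\to0$, which we now assume.

For TI, (8) shows that the error is $-\Delta+o_p(1+\tau)$. If $\tau\to\infty$ along a subsequence, the error diverges, because $\Delta\ge c_0\tau$. Consistency therefore forces $\tau$ to be bounded and $\Delta\to0$. Then $\Lambda=\ln n+O(1)$, so $(\ln n)^2/J\to0$.

For SS, the error is $\zeta+o_p(1)$. Suppose $J_0\le C\tau^{q/2}$ along a subsequence. Then $\tau\to\infty$, and eventually $t_*=\tau$. By (4), we can choose $R$ such that $\int_{|z|>R}p_t\le1/8$ for all $n$ and $t\in[1,n]$. The ball $|\theta-\widehat\theta|\le R/\sqrt\tau$ has prior mass at most $CR^q\tau^{-q/2}$. So, with probability bounded away from zero, it contains no prior draw. Given this event, $e^\zeta$ has mean at most $1/4$ for large $\tau$. By Markov's inequality, $\zeta\le-\ln2$ with conditional probability at least $1/2$. The estimator is therefore inconsistent. ∎

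### A.7. Proof of Proposition 5.1

Let $q=1$, let $\pi$ be the Student $t$ density with two degrees of freedom, and put $R=4\sqrt{\ln n}$. Define
$$K^{(1)}(\theta)=\min(\theta^2/2,1),\qquad K^{(2)}(\theta)=K^{(1)}(\theta)+\min\{(|\theta|-R)_+,1\}.$$
These arise from the models $y_i\sim N\big(\sqrt{2K^{(l)}(\theta)},1\big)$, $l=1,2$, with the same data and $\bar y=0$. Conditions 1–7 hold. Since $\tau\le1$, we have $1<t_*\le2^c$.

Both posteriors give mass $1-O(\sqrt ne^{-n})$ to $|\theta|\le\sqrt2$, and they have the same conditional law on this set. The two posterior samples can thus be coupled to coincide with probability tending to one. On this set $p_n(z)\le Ce^{-z^2/2}$, so $\max_j|z_j|\le2\sqrt{\ln n}$ with probability tending to one. In that event every $\theta_j^b$ with $b>1/n$ lies in $[-R,R]$, where the two likelihoods agree. The SS factors with $s\ge s_*$ are then the same in both models.

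The sum of the logarithms of these factors estimates $(1-b_*)\widehat L+\ln Z(n)-\ln Z(t_*)$. Between the two models, $\ln Z(n)$ differs by $O(\sqrt ne^{-n})$. Since $Z\le1$, $\ln Z(t_*)$ differs by at least
$$(e^{-t_*}-e^{-2t_*})\int_{|\theta|>R+1}\pi\ \ge\ \frac{3c_0}{\ln n}$$
for a suitable $c_0$. In both models $\zeta=O_p(n^{-1/2})$. So, with probability tending to one, the two errors differ by at least $2c_0/\ln n$. At least one of them is then $c_0/\ln n$ or more in absolute value, and the proposition follows. ∎
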